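\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newcommand{\T}{\intercal}
\newcommand{\pn}{\mathbb{P}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\begin{center}
\textbf{Expected generalization error at and beyond the observed sample size}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}\noindent
The learning curve of a classifier gives its error rate averaged over training sets of size $m$. We ask for which $m\ge n$ the curve can be estimated from $n$ observations. We treat the least squares classifier in dimension $p\le n^{\gamma}$, $\gamma<1/3$, with no model for the label and no margin condition. Accuracy is governed by an effective dimension $D\le p$. The minimax error and the optimal length of a confidence interval are of order $D^{-1/2}$ at $m=n$, and of order $D^{-n/(2m)}/\{1+(n/m)\log D\}$ for $m\ge 2n$. A confidence band with no tuning parameters attains these orders. Thus the curve can be followed to $m=o(n\log D)$, and in the worst case no further. This limit depends on the geometry of the inputs: for elliptical inputs of growing dimension, consistent estimation is possible exactly when $m=o(n\sqrt p)$. The minimax results extend to the marginal mean outcome in single-stage decision problems.
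\end{abstract}

\section{Introduction}
The performance of a classification algorithm $\Gamma$ can be summarized by the error of its population rule, $M(c^{\mathrm{opt}})$, by the error of the fitted rule, $M(\wh c_n)$, or by the expectation of the latter, $M_n(\Gamma)$. Laber and Qian (2018) showed that, for a linear rule fit by least squares, these can stay apart in arbitrarily large samples. Valid confidence intervals are available for the first two (Laber and Murphy, 2011; Laber and Qian, 2018). For the third, Laber and Qian proposed a bootstrap interval and left its properties open. A planner of a larger study needs still more, namely $M_m(\Gamma)$ for $m>n$. This is the part of the learning curve that leads from $M_n(\Gamma)$ toward $M(c^{\mathrm{opt}})$. We ask how much of it is determined by the data in hand when its two ends need not be close.

Learning curves are usually extended by fitting a power law (Mukherjee et al., 2003) or by simulating from a fitted model (Laber et al., 2016). Kong and Valiant (2018) estimate the end point from $O(\sqrt p)$ observations under a logistic model with Gaussian inputs. A recent preprint (arXiv:2612.50236) quantifies the instability of continuing a ridge-type curve that is observed with error. Luo and Barber (2024) show that a black-box test of $M_n(\Gamma)$ needs many more than $n$ observations, but their bound does not apply to procedures that use the form of $\Gamma$. To our knowledge the minimax error for a linear classifier has not been found, even at $m=n$.

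We show that the fitted margins carry as much information about the curve as $D$ independent $t$-statistics, where $D$ is an effective dimension that can be estimated. We then extrapolate by deconvolution (Stefanski and Carroll, 1990; Butucea and Comte, 2009). The closest use of that idea is by Faridani (2024), who predicts the power of enlarged experiments from a collection of published $t$-statistics. Here all of the statistics come from a single fit. We obtain matching lower bounds, including the logarithmic factor. The resulting horizon $n\log D$ resembles that of the unseen species problem (Orlitsky et al., 2016). It is not, however, intrinsic to the algorithm. For elliptical inputs, with the label still unmodeled, the horizon is $n\sqrt p$. We also show that an obstruction at $n\sqrt p$ is present for every input distribution with large $D$.

In Section 2 we state the results for classification. In Section 3 we carry the minimax results over to decision problems. Section 4 describes what remains open. Proofs are in the Appendix.

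\section{Expected generalization error in classification}
The data are $n$ independent copies of $(X,Y)\sim P$, with $X\in\mathbb R^p$ and $Y\in\{-1,1\}$, and $\pn$ is their empirical distribution. Put $M(\beta)=P\one\{YX^\T\beta<0\}$ and $\wh M_n(\beta)=\pn\one\{YX^\T\beta<0\}$. Let $\wh\beta_m$ be the least squares coefficient from a sample of size $m$, set to zero if it is not unique. The learning curve is
\[
M_m(\Gamma)=M_m(\Gamma;P)\triangleq\E M(\wh\beta_m).
\]
Define $H=PXX^\T$, $\beta^*=H^{-1}PXY$, $\varepsilon=Y-X^\T\beta^*$, and $\Sigma=H^{-1}(P\varepsilon^2XX^\T)H^{-1}$. We fix $K\ge2$ and $\gamma\in(0,1/3)$ and assume the following.
\begin{itemize}
\item[(B1)] $H$ is nonsingular and $0<X^\T H^{-1}X\le Kp$ with probability one.
\item[(B2)] $|\varepsilon|\le K$ with probability one and $P\varepsilon^2XX^\T\succeq H/K$.
\item[(B3)] $p\le n^\gamma$.
\end{itemize}
Let $\mathcal P(K)$ be the class of distributions satisfying (B1) and (B2). It places no restriction on the mass near the boundary $x^\T\beta^*=0$, and it allows $\beta^*=0$. Assumption (B3) is in force throughout, and all statements are for sufficiently large $n$. Constants $c,C>0$ depend only on $K$ and $\gamma$. Terms $o(1)$ are uniform in $p$, $P$, and $m$, so the results hold under moving-parameter asymptotics. We write $\delta=(1-3\gamma)/4$.

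\subsection{Asymptotic behavior of the learning curve}
Define the standardized margin, its direction, and the effective dimension by
\[
\mu=\frac{YX^\T\beta^*}{(X^\T\Sigma X)^{1/2}},\qquad
U=\frac{Y\Sigma^{1/2}X}{(X^\T\Sigma X)^{1/2}},\qquad
D=D(P)=\frac1{\lambda_{\max}(PUU^\T)}.
\]
Because $U$ is a unit vector, $1\le D\le p$. If $X^\T H^{-1}X$ is bounded below by a multiple of $p$, then $D$ is of order $p$. Let $\wh\Sigma_n$ and $\wh D_n$ be the plug-in estimators obtained by replacing $P$ with $\pn$, and let
\[
t_i=\sqrt n\,Y_iX_i^\T\wh\beta_n\big/(X_i^\T\wh\Sigma_nX_i)^{1/2}.
\]
If $\wh\Sigma_n$ is undefined or singular, set $t_i=0$ and $\wh D_n=1$. Up to scaling, the $t_i^2$ are the statistics with which Laber and Qian (2018) identify inputs near the boundary. Let $\Phi$ be the standard normal distribution function.

\begin{thm}\label{thm:rep}
Let $P\in\mathcal P(K)$ and $m\ge n/3$, and fix $x>0$ and $\alpha\in(0,1)$. Then:
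\begin{itemize}
\item[(i)] $|M_m(\Gamma)-P\Phi(-\sqrt m\,\mu)|\le Cn^{-\delta}D^{-1/2}$;
\item[(ii)] $\Pr\{|M(\wh\beta_m)-M_m(\Gamma)|>x/\sqrt D\}\le2e^{-2x^2}+o(1)$;
\item[(iii)] the interval $\wh M_n(\wh\beta_n)\pm\{\log(2/\alpha)/(2\wh D_n)\}^{1/2}$ contains $M_n(\Gamma)$ with probability at least $1-\alpha-o(1)$;
\item[(iv)] $\E|M_n(\Gamma;\pn)-M_{\lfloor n/2\rfloor}(\Gamma;P)|\le CD^{-1/2}$.
\end{itemize}
\end{thm}
\noindent
Part (ii) says that the error of the fitted rule concentrates like an average of $D$ independent indicators. Part (iii) is Hoeffding's interval around the training error, with $\wh D_n$ in place of the sample size. In (iv), $M_n(\Gamma;\pn)$ is the bootstrap estimator at which Laber and Qian center their interval. It estimates the curve at $n/2$, which can differ from $M_n(\Gamma)$ by a constant even as $D\to\infty$; see the end of Section \ref{app:ell}. The cause is the doubling of variance familiar from bagged indicators (B\"uhlmann and Yu, 2002).

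\subsection{Confidence bands for $M_m(\Gamma)$}
Write $\rho=n/m\in(0,1]$ and $L=1+\log D$. Each $t_i$ is approximately $\sqrt n\mu_i$ plus standard normal noise, whereas Theorem \ref{thm:rep}(i) involves noise of variance $\rho$ on the same scale. We remove the excess noise at frequencies up to $\sqrt L$. Define
\[
g_{\rho,L}(x)=\frac12-\frac1\pi\int_0^{\sqrt L}e^{(1-\rho)u^2/2}\,\frac{\sin ux}{u}\,du,\qquad
\wt M_{n,m}=\frac1n\sum_{i=1}^ng_{n/m,\wh L}(t_i),
\]
where $\wh L=1+\log\wh D_n$. With $y=(1-\rho)L/2$, put
\[
b=\frac{e^{-\rho L/2}}{1+\rho L},\qquad B=\frac2\pi\,\frac{e^y-1}{y},\qquad
\mathfrak h_\alpha(\rho,D)=b+B\sqrt{\frac{2\log(2/\alpha)}{D}},
\]
where $B=2/\pi$ if $y=0$. Finally, let
\[
r(\rho,D)=\frac{D^{-\rho/2}}{1+\rho(1-\rho)\log D}.
\]

\begin{thm}\label{thm:upper}
Let $P\in\mathcal P(K)$ and $m\ge n$. Then
\[
\E\max_{n\le k\le m}|\wt M_{n,k}-M_k(\Gamma)|\le C\,r(\rho,D).
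\]
For fixed $\alpha\in(0,1)$, with probability at least $1-\alpha-o(1)$,
\[
|\wt M_{n,k}-M_k(\Gamma)|\le\mathfrak h_\alpha(\rho,\wh D_n)\quad\mbox{for all } n\le k\le m.
\]
Moreover, $\mathfrak h_\alpha(\rho,\wh D_n)\le C\sqrt{\log(2/\alpha)}\,r(\rho,D)$ with probability $1-o(1)$.
\end{thm}

The next result shows that this order is the best possible. Let
\[
\underline r(\rho,D)=\max\left\{D^{-1/2},\ \frac{D^{-\rho/2}}{1+\rho\log D}\right\}.
\]

\begin{thm}\label{thm:lower}
Let $K\ge5$ and fix $\tau\in(0,1/4)$. There is $c_\tau>0$ such that, for all integers $2\le D\le p$, all $m\ge n$, and every estimator $\wt M$,
\[
\sup_{P\in\mathcal P(K):\,D(P)=D}\Pr\left\{|\wt M-M_m(\Gamma)|\ge c_\tau\,\underline r(\rho,D)\right\}\ge\tfrac12-2\tau .
\]
\end{thm}
\noindent
Apply this to the midpoint of an interval with uniform coverage $1-\alpha>1/2$. Under some $P$, the interval must have length at least $2c_\tau\underline r$ with probability at least $1/2-2\tau-\alpha$.

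The functions $r$ and $\underline r$ have the same order when $m=n$ and when $m/n$ is bounded away from one. In the remaining window they differ by at most a factor $1+\log D$. Two consequences follow. First, in fixed dimension no uniformly valid interval for $M_n(\Gamma)$ has worst-case length tending to zero. Second, the minimax error tends to zero if and only if
\[
m=o(n\log D).
\]

\subsection{Dependence on the input distribution}
The distributions used for Theorem \ref{thm:lower} have inputs on the coordinate axes, so that each coefficient acts on its own stratum. Other inputs might allow us to see further. We first give a limit that holds around each individual model with noisy labels. Let $\mathcal N(P)$ be the set of $Q\in\mathcal P(2K)$ with the same input distribution as $P$, and put $c_0=K^{-3}/2$.

\begin{thm}\label{thm:local}
Let $P\in\mathcal P(K)$ satisfy $|\E(Y|X)|\le1-1/K$. If $n/3\le k\le m$ and $1/k-1/m\le c_0/(n\sqrt p)$, then every estimator $\wt M$ satisfies
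\[
\sup_{Q\in\mathcal N(P)}\E_Q|\wt M-M_m(\Gamma;Q)|\ge\tfrac14|M_k(\Gamma;P)-M_m(\Gamma;P)|-D^{-1/2}-o(1).
\]
\end{thm}
\noindent
The condition holds whenever $m\ge k\ge n\sqrt p/c_0$. Thus, for large $D$, any movement of the curve after that point forces an estimation error of the same order, even if the input distribution is known.

This second horizon is attained. Let $\mathcal E(K)$ consist of those $P\in\mathcal P(K)$ for which the direction of $H^{-1/2}X$ is uniform on the sphere. The matrix $H$, the radial distribution, and the distribution of $Y$ given $X$ are all unknown. On this class $p/K^3\le D\le p$.

\begin{thm}\label{thm:ell}
Let $K\ge5$, $p=p_n\to\infty$, and $m=m_n\ge n$. Then
\[
\inf_{\wt M}\sup_{P\in\mathcal E(K)}\E|\wt M-M_m(\Gamma)|\to0
\quad\mbox{if and only if}\quad m=o(n\sqrt p).
\]
\end{thm}
\noindent
Two classes of inputs, both with $D$ of order $p$, can therefore have horizons $n\log p$ and $n\sqrt p$. The estimator for Theorem \ref{thm:ell} fits a polynomial with bounded coefficient tensors to the empirical error on the unit sphere. It evaluates this polynomial at a rescaled least squares coefficient, which may lie far outside the sphere and consist mostly of noise. Such polynomials are insensitive to noise that is spread over many directions. As in Kong and Valiant (2018), the factor $\sqrt p$ reflects the accuracy with which a squared norm can be estimated. Here the curve also depends on an arbitrary regression function.

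\section{Expected marginal mean outcome in decision making}
Now we observe a context $X$, a decision $A\in\{-1,1\}$ with known propensity $\pi(A;X)$, and a real outcome $Y$. The coefficient $\wh\beta_m$ comes from regressing $Y$ on $(X_0^\T,AX_1^\T)^\T$, where $X_0$ and $X_1$ are features of $X$ and $X_1\ne0$. Following Laber and Qian (2018), write the value of the rule $\mathrm{sign}(x_1^\T\beta_1)$ as
\[
V(\beta)=P\,w\one\{W^\T\beta<0\},\qquad W=(0^\T,-AX_1^\T)^\T,\qquad w=Y/\pi(A;X).
\]
The quantity $V_m(\Gamma)=\E V(\wh\beta_m)$ is the expected value of the rule produced by a trial of size $m$. Suppose that $w$ has a known bound, and rescale $Y$ so that $|w|\le1$. Define $\mu$, $U$, $D$, and $t_i$ with $W$ in place of $YX$.

\begin{thm}\label{thm:value}
Assume (B1)--(B3) for the regression above. Theorems \ref{thm:rep} and \ref{thm:upper} hold with $V$ in place of $M$ and with the estimator $n^{-1}\sum_iw_ig_{n/m,\wh L}(t_i)$. For $K\ge20$, the bound of Theorem \ref{thm:lower} holds for $V_m(\Gamma)$, already in randomized trials with $\pi\equiv1/2$ and no term $X_0$.
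\end{thm}

\section{Discussion}
Inference for $M(\wh c_n)$ improves with the sample size. Worst-case inference for $M_n(\Gamma)$ improves only with the effective dimension, and the same quantity controls how far the learning curve can be extended. Our bands are calibrated to the worst case. If almost all margins lie many standard errors from zero, Theorem \ref{thm:rep}(i) shows that the curve is nearly flat after $n$, and the bands are conservative.

Several questions remain. We have not found the exact logarithmic factor as $m/n\downarrow1$, and we do not claim that (B3) is necessary. Theorem \ref{thm:ell} identifies a horizon but not a rate, and its estimator requires a global fit that we do not know how to compute efficiently. It would be interesting to identify the feature of a general input distribution that determines its horizon.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
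\item Ball, K. (1989). Volumes of sections of cubes and related problems. In {\em Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1376, 251--260.
\item B\"uhlmann, P. and B. Yu (2002). Analyzing bagging. {\em Annals of Statistics} 30, 927--961.
\item Butucea, C. and F. Comte (2009). Adaptive estimation of linear functionals in the convolution model and applications. {\em Bernoulli} 15, 69--98.
\item Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. {\em Annals of Statistics} 19, 1257--1272.
\item Faridani, S. (2024). Testing for underpowered literatures. arXiv:2406.13122.
\item {\em How much is left to learn? Predicting model accuracy beyond the learning curve}. Preprint, arXiv:2612.50236.
\item Ingster, Yu. I. and I. A. Suslina (2003). {\em Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.
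\item Laber, E. B. and S. A. Murphy (2011). Adaptive confidence intervals for the test error in classification. {\em Journal of the American Statistical Association} 106, 904--913.
\item Laber, E. B. and M. Qian (2018). Generalization error for decision problems. arXiv:1812.08696.
\item Laber, E. B., K. Shedden, and Y. Yang (2016). An imputation method for estimating the learning curve in classification problems. In {\em Statistical Analysis for High-Dimensional Data}, 189--209. Springer.
\item Luo, Y. and R. F. Barber (2024). The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.
\item Mukherjee, S., et al. (2003). Estimating dataset size requirements for classifying DNA microarray data. {\em Journal of Computational Biology} 10, 119--142.
\item Orlitsky, A., A. T. Suresh, and Y. Wu (2016). Optimal prediction of the number of unseen species. {\em Proceedings of the National Academy of Sciences} 113, 13283--13288.
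\item Polyanskiy, Y. and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\item Stefanski, L. A. and R. J. Carroll (1990). Deconvoluting kernel density estimators. {\em Statistics} 21, 169--184.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. {\em Foundations of Computational Mathematics} 12, 389--434.
\item Zhai, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. {\em Probability Theory and Related Fields} 170, 821--845.
\end{list}

\section{Appendix: proofs}
We write $N$ for a standard normal variable, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor. Put $\eta=p\log n/\sqrt n$. By (B3),
\begin{equation}\label{eq:eta}
\eta\sqrt D\le\eta\sqrt p\le n^{-2\delta}\log n .
\end{equation}
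In Sections \ref{app:lem}--\ref{app:upper}, an observation $O$ consists of a regressor $X$, a real response $Y$, a nonzero vector $W$, and a weight $|w|\le1$. There $M(\beta)=Pw\one\{W^\T\beta<0\}$, and $\mu,U,t_i$ are formed from $W$. Classification is the case $W=YX$, $w=1$. The operator $P$ integrates over $O$ only.

\subsection{Three lemmas}\label{app:lem}
\begin{lem}\label{lem:couple}
For each $k\ge n/3$ there are an event $E_k$ with $\Pr(E_k^c)\le C/n$ and, on an enlarged probability space, a vector $Z\sim\mathrm{Normal}(0,I_p)$ such that
\[
\sqrt k\,\Sigma^{-1/2}(\wh\beta_k-\beta^*)=Z+R,\qquad\E|R|^2\one_{E_k}\le C\eta^2 .
\]
On $E_k$ we have $|Z+R|\le k$, $\mathbb P_k\in\mathcal P(2K)$, $(1-C\eta)\Sigma\preceq\wh\Sigma_k\preceq(1+C\eta)\Sigma$, and $|\wh D_k/D-1|\le C\eta$.
\end{lem}
\begin{proof}
The claims are invariant under linear changes of coordinates, so take $H=I$. Then $I/K\preceq\Sigma\preceq K^2I$. Note that $p\log k/\sqrt k\le C\eta$.

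The matrices $XX^\T$, $\varepsilon^2XX^\T$, and $DUU^\T$ are positive semidefinite, have norm at most $Cp$, and have means of norm at most $C$. By the matrix Bernstein inequality (Tropp, 2012), with probability at least $1-C/k$ their sample means are within $C(p\log k/k)^{1/2}$ of their expectations. Let $S=k^{-1/2}\sum_i\varepsilon_iX_i$. Since $\E|S|\le K\sqrt p$, the bounded differences inequality gives $|S|\le C(p\log k)^{1/2}$ with probability at least $1-1/k$. Let $E_k$ be the intersection of these events.

On $E_k$, the vector $\sqrt k(\wh\beta_k-\beta^*)=(\mathbb P_kXX^\T)^{-1}S$ is within $C\eta$ of $S$. Theorem 1.1 of Zhai (2018) states that a normalized sum of $k$ i.i.d.\ centered vectors in $\mathbb R^p$, each of norm at most $a$, is within quadratic Wasserstein distance $5a\sqrt p(1+\log k)/\sqrt k$ of the normal law with the same covariance. Applying it to $\Sigma^{-1/2}S$ with $a=C\sqrt p$ gives $Z$ and the bound on $R$.

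On $E_k$ we also have $\max_i|X_i^\T(\wh\beta_k-\beta^*)|\le C\eta$. Hence the fitted and true squared residuals differ by at most $C\eta$. This gives $\|\wh\Sigma_k-\Sigma\|\le C\eta$ and $\mathbb P_k\in\mathcal P(2K)$. Finally,
\[
\frac1{\wh D_k}=\sup_{v\ne0}\ \frac{1}{v^\T\wh\Sigma_k^{-1}v}\ \mathbb P_k\frac{(W^\T v)^2}{W^\T\wh\Sigma_kW}.
\]
Replacing $\wh\Sigma_k$ by $\Sigma$ changes the right side by a factor $1+O(\eta)$ and turns it into $\lambda_{\max}(\mathbb P_kUU^\T)=\{1+O(\eta)\}/D$.
\end{proof}

\begin{lem}\label{lem:bl}
Let $f(o,x)$ be bounded and measurable, and suppose that each $f(o,\cdot)$ takes values in an interval of length $\ell$. For $Z\sim\mathrm{Normal}(0,I_p)$, the variable $F=Pf(O,U^\T Z)$ satisfies
\[
\E e^{\lambda(F-\E F)}\le\exp\{\lambda^2\ell^2/(8D)\}\quad\mbox{for all }\lambda\in\mathbb R .
\]
In particular, $\mathrm{Var}\,F\le\ell^2/(4D)$.
\end{lem}
\begin{proof}
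The geometric Brascamp--Lieb inequality (Ball, 1989), in its Gaussian form, states the following. If unit vectors $u_i$ and weights $c_i>0$ satisfy $\sum_ic_iu_iu_i^\T=I$, then for nonnegative $f_i$,
\[
\E\prod_if_i(u_i^\T Z)^{c_i}\le\prod_i\{\E f_i(N)\}^{c_i}.
\]
It also holds when $\sum_ic_iu_iu_i^\T\preceq I$: add the eigenvectors of the difference, with $f_i=1$.

Center $f$ so that $\E f(o,N)=0$ for each $o$. Draw $O_1,\dots,O_k$ from $P$, independently of $Z$, and let $1/D_k=\lambda_{\max}(k^{-1}\sum_iU_iU_i^\T)$. Take $c_i=D_k/k$ and $f_i=\exp\{\lambda f(O_i,\cdot)/D_k\}$. By Hoeffding's lemma,
\[
\E_Z\exp\Big\{\frac\lambda k\sum_if(O_i,U_i^\T Z)\Big\}\le\exp\{\lambda^2\ell^2/(8D_k)\}.
\]
Let $k\to\infty$ and use the strong law, Fubini's theorem, and bounded convergence.
\end{proof}

\begin{lem}\label{lem:smooth}
Let $g_\varrho(x)$ be smooth, with $\varrho$ ranging over a subinterval of $[0,1]$. Suppose that $|g|$, $|\partial_xg|$, $|x\partial_xg|$, and $|\partial_\varrho g|$ are at most $A$. With $Z$ from Lemma \ref{lem:couple} for $k=n$,
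\[
\E\sup_\varrho\Big|\frac1n\sum_iw_ig_\varrho(t_i)-Pwg_\varrho(\sqrt n\mu+U^\T Z)\Big|\le CA\eta .
\]
\end{lem}
\begin{proof}
The event $E_n^c$ contributes at most $CA/n$. On $E_n$, we have $t_i=\lambda_i\{\sqrt n\mu_i+U_i^\T(Z+R)\}$ with $|\log\lambda_i|\le C\eta$. By the bound on $x\partial_xg$, setting $\lambda_i=1$ costs $CA\eta$. Next,
\[
\E\sup_{\varrho,\,|z|\le n}|(\pn-P)wg_\varrho(\sqrt n\mu+U^\T z)|\le CA(p\log n/n)^{1/2}.
\]
This follows from Hoeffding's inequality on a $1/n$-net of at most $(Cn^2)^{p+1}$ points, because the functions are $CA$-Lipschitz in $(\varrho,z)$. Finally, dropping $R$ costs $A|R|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rep}}
Let $G(z)=Pw\one\{\sqrt m\mu+U^\T z<0\}$. With $Z$ and $R$ from Lemma \ref{lem:couple} for $k=m$, we have $M(\wh\beta_m)=G(Z+R)$ and $\E G(Z)=Pw\Phi(-\sqrt m\mu)$. For any $a>0$, the indicators in $G(Z+R)$ and $G(Z)$ can differ only if $|\sqrt m\mu+U^\T Z|\le a$ or $|U^\T R|>a$. Since $P(U^\T R)^2\le|R|^2/D$,
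\[
\E|G(Z+R)-G(Z)|\le C/n+a+C\eta^2/(Da^2).
\]
For $a=(\eta^2/D)^{1/3}$ this is at most $Cn^{-\delta}D^{-1/2}$ by (\ref{eq:eta}), which proves (i). Part (ii) follows by applying Lemma \ref{lem:bl} to $G(Z)$ with $\ell=1$. Part (iii) follows from (ii), the bound on $\wh D_n/D$, and the Vapnik--Chervonenkis bound
\begin{equation}\label{eq:vc}
\E\sup_\beta|\wh M_n(\beta)-M(\beta)|\le C\sqrt{p/n}=o(D^{-1/2}).
\end{equation}

For (iv), apply (i) to $\pn\in\mathcal P(2K)$ on $E_n$. This gives $M_n(\Gamma;\pn)=n^{-1}\sum_iw_i\Phi(-t_i)+o(D^{-1/2})$. By Lemmas \ref{lem:smooth} and \ref{lem:bl}, the average is within $CD^{-1/2}$ in mean of
\[
\E Pw\Phi(-\sqrt n\mu-U^\T Z)=Pw\Phi(-\sqrt{n/2}\,\mu).
\]
Rounding $n/2$ changes this by $O(1/n)$, because $x\Phi'(x)$ is bounded. Now apply (i) again. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Let $\varrho=n/k\in[\rho,1]$ and $F_\varrho=Pwg_{\varrho,L}(\sqrt n\mu+U^\T Z)$. The sine integral $\mathrm{Si}$ is odd and takes values in $[0,2]$ on $[0,\infty)$. We have
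\begin{equation}\label{eq:mix}
g_{\varrho,L}(x)=\frac12-\frac2\pi\cdot\frac{\mathrm{Si}(\sqrt Lx)}2-\int_0^{\sqrt L}a_\varrho(u)\sin(ux)\,du,\qquad a_\varrho(u)=\frac{e^{(1-\varrho)u^2/2}-1}{\pi u}.
\end{equation}
Here $0\le a_\varrho\le a_\rho$, and
\[
\frac2\pi+\int_0^{\sqrt L}a_\rho(u)\,du=\frac2\pi+\frac1{2\pi}\sum_{j\ge1}\frac{y^j}{j\cdot j!}\le B\le\frac4\pi\,\frac{e^y}{1+y}.
\]
Since $e^y\le\sqrt e\,D^{(1-\rho)/2}$, it follows that $b+B/\sqrt D\le Cr(\rho,D)$. Also $b\ge cD^{-\rho/2}/\log n$.

{\em Remainder.} We have $|\partial_xg|\le e^y\sqrt L$ and $|\partial_\varrho g|\le e^yL$. Integration by parts gives $|x\partial_xg|\le2e^y/\pi$. Thus Lemma \ref{lem:smooth} applies with $A=CLe^y$. On $E_n$ we have $|\wh L-L|\le C\eta$, so replacing $\wh L$ by $L$ costs $CA\eta$. On $E_n^c$ the cost is at most $C\sqrt p$, because $1\le\wh D_n\le p$. By (\ref{eq:eta}),
\[
\E\max_k|\wt M_{n,k}-F_{n/k}|\le CA\eta\le Cn^{-\delta}D^{-\rho/2}=o(b).
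\]

{\em Bias.} Fourier inversion gives $\Phi(-\theta/\sqrt\varrho)=\frac12-\frac1\pi\int_0^\infty e^{-\varrho u^2/2}u^{-1}\sin(u\theta)\,du$. Also $\E\sin\{u(\theta+N)\}=e^{-u^2/2}\sin u\theta$. Hence
\begin{align*}
|\E g_{\varrho,L}(\theta+N)-\Phi(-\theta/\sqrt\varrho)|
&=\frac1\pi\left|\int_{\sqrt L}^\infty e^{-\varrho u^2/2}\frac{\sin u\theta}u\,du\right|\\
&\le\frac{e^{-\varrho L/2}}\pi\min\left\{2,\frac1{\varrho L}\right\}\le\frac3\pi b .
\end{align*}
The bound $2$ comes from the second mean value theorem, and the other from $1/u\le u/L$. Theorem \ref{thm:rep}(i) now gives $|\E F_{n/k}-M_k(\Gamma)|\le\{3/\pi+o(1)\}b$.

{\em Fluctuation.} Let $\Delta_*$ and $\Delta_u$ be the centered versions of $Pw\,\mathrm{Si}\{\sqrt L(\sqrt n\mu+U^\T Z)\}/2$ and $Pw\sin\{u(\sqrt n\mu+U^\T Z)\}$. By Lemma \ref{lem:bl} with $\ell=2$, each satisfies $\E|\Delta|\le D^{-1/2}$ and $\E e^{\lambda|\Delta|}\le2e^{\lambda^2/(2D)}$. By (\ref{eq:mix}),
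\[
\Delta^{\max}\triangleq\sup_\varrho|F_\varrho-\E F_\varrho|\le\frac2\pi|\Delta_*|+\int_0^{\sqrt L}a_\rho(u)|\Delta_u|\,du .
\]
The weights total at most $B$. Therefore $\E\Delta^{\max}\le B/\sqrt D$, and Jensen's inequality gives $\E e^{\lambda\Delta^{\max}/B}\le2e^{\lambda^2/(2D)}$ for $\lambda>0$. It follows that $\Pr\{\Delta^{\max}>B\sqrt{2\log(2/\alpha)/D}\}\le\alpha$.

Adding the three parts proves the risk bound. On $E_n$,
\[
\mathfrak h_\alpha(\rho,\wh D_n)=\{1+O(\eta)\}\mathfrak h_\alpha(\rho,D)=\mathfrak h_\alpha(\rho,D)+o(b),
\]
which gives the bound on the width. Coverage follows because the slack $(1-3/\pi)b$ absorbs all terms of order $o_P(b)$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
{\em The models.} Let $d=\lfloor D/2\rfloor$. Stratum $j$ has probability $\varpi_j=1/D$ for $j\le d$. The other $p-d$ strata share the remaining mass equally, so that $1/(2p)\le\varpi_j\le1/D$ for all $j$. Let $\mathbf e_j$ be the $j$th coordinate vector. In stratum $j$, let $(X,Y)=(2\mathbf e_j,1)$ with probability $q_j$, and $(X,Y)=(\mathbf e_j,-1)$ otherwise. Fix $q_j=1/2$ for $j>d$. The matrices $H$ and $\Sigma$ are diagonal, with
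\[
H_{jj}=\varpi_j(1+3q_j),\qquad\beta_j^*=\frac{3q_j-1}{1+3q_j},\qquad\Sigma_{jj}=\frac{36q_j(1-q_j)}{\varpi_j(1+3q_j)^4}.
\]
If all $q_j\in[1/4,1/2]$, then $P\in\mathcal P(5)$. Also $D(P)=D$, because $U=\pm\mathbf e_j$ in stratum $j$. By Theorem \ref{thm:rep}(i), $M_m(\Gamma)$ equals a known constant plus $\bar T+o(D^{-1/2})$, where
\[
\bar T=\frac1D\sum_{j\le d}T(q_j),\qquad T(q)=q+(1-2q)\,\Phi\left\{\sqrt{\frac mD}\,\frac{9q^2-1}{6\sqrt{q(1-q)}}\right\}\in[0,1].
\]

Put $\bar n=n/D$ and $q(\theta)=\sin^2(\vartheta/2)$, where $\vartheta=\arccos(1/3)+\theta/\sqrt{\bar n}$. Thus $q(0)=1/3$. For $|\theta|\le\sqrt{\bar n}/10$ we have $q(\theta)\in[1/4,1/2]$, and the argument of $\Phi$ is $\rho^{-1/2}\theta\{1+O(|\theta|/\sqrt{\bar n})\}$. Since $x\Phi'(x)$ is bounded, for all real $\theta$,
\begin{equation}\label{eq:T}
\left|T\{q(\theta)\}-\tfrac13-\tfrac13\Phi(\theta/\sqrt\rho)\right|\le C\min(1,|\theta|/\sqrt{\bar n}).
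\end{equation}

{\em The bound $D^{-1/2}$.} Compare the model with $q_j=q(\tau/\sqrt D)$ for all $j\le d$ to the model with $q_j=q(-\tau/\sqrt D)$ for all $j\le d$. The Hellinger affinity for one observation is at least $\cos(\tau/\sqrt n)$, so the samples are within total variation $\tau$. By (\ref{eq:T}), the values of $\bar T$ differ by at least $c\tau/\sqrt D$. The two-point method proves the theorem with $D^{-1/2}$ in place of $\underline r$. It remains to prove it with $b$ in place of $\underline r$. For this we may assume that $b\ge C_\tau D^{-1/2}$ for a large constant $C_\tau$.

{\em Two priors.} We perturb a heavy-tailed density at high frequency, as in Fan (1991), and bound the effect on the data by a contour shift. Polyanskiy and Wu (2019) use complex analysis for related extrapolation problems. Put $\Omega=\sqrt L$ and $s=(1+\rho L)/\Omega\in[1/\Omega,2\Omega]$. Let $\mathrm{Cau}_s$ be the Cauchy density with scale $s$, and define
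\[
\psi(\theta)=\frac s{\pi(s-i\theta)^2},\qquad
\nu(\theta)=\mathrm{Im}\{e^{i\Omega\theta}\psi(\theta)\}=\frac s\pi\int_0^\infty ve^{-sv}\sin\{(\Omega+v)\theta\}\,dv .
\]
The function $\nu$ is odd and $|\nu|\le\mathrm{Cau}_s$, so $\mathrm{Cau}_s\pm\tau\nu$ are densities. Let $\kappa=\cosh(\Omega/\sqrt{\bar n})$ and $\wt q(\theta)=1/2-\cos(\vartheta)/(2\kappa)$. Then $\wt q(\theta)$ lies between $q(\theta)$ and $1/2$, and
\begin{equation}\label{eq:mod}
|q(\theta+i\Omega)|=\kappa\,\wt q(\theta),\qquad|1-q(\theta+i\Omega)|=\kappa\{1-\wt q(\theta)\}.
\end{equation}
Under the prior $\Pi_\pm$, draw $q_1,\dots,q_d$ independently as follows. With probability $1/2$, take $q(\theta)$ with $\theta\sim\mathrm{Cau}_s\pm\tau\nu$. Otherwise take $\wt q(\theta)$ with $\theta\sim\mathrm{Cau}_{s+\Omega}$. The probability that some $q_j$ falls outside $[1/4,1/2]$ is at most $CD\Omega/\sqrt{\bar n}$, which is $o(1)$ by (B3).

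{\em The priors give similar data.} Condition on the stratum of every observation, and let $n_j$ be the number in stratum $j$. A string of labels in that stratum has likelihood $\ell(q)=q^l(1-q)^{n_j-l}$ for some $l$. Its marginal probabilities $f_\pm$ satisfy
\[
f_+-f_-=\tau\,\mathrm{Im}\int\ell\{q(\theta)\}e^{i\Omega\theta}\psi(\theta)\,d\theta .
\]
The integrand is holomorphic and $O(|\theta|^{-2})$ on the strip $0\le\mathrm{Im}\,\theta\le\Omega$, so we may shift the line of integration by $i\Omega$. By (\ref{eq:mod}) and the bound $|\psi(\theta+i\Omega)|\le\mathrm{Cau}_{s+\Omega}(\theta)$,
\[
|f_+-f_-|\le\tau e^{-L}\kappa^{n_j}\int\ell\{\wt q(\theta)\}\mathrm{Cau}_{s+\Omega}(\theta)\,d\theta\le2\tau e^{-L}\kappa^{n_j}f_- .
\]
Now $\kappa^2\le e^{L/\bar n}$ and $n_j\sim\mathrm{Binomial}(n,1/D)$. Bound the Kullback--Leibler divergence in each stratum by the chi-square divergence. The divergence between the two laws of the full sample is then at most
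\[
4\tau^2De^{-2L}\exp\{\bar n(e^{L/\bar n}-1)\}\le4\tau^2De^{1-L}=4\tau^2 .
\]
By Pinsker's inequality, their total variation distance is at most $\sqrt2\tau$.

{\em The priors separate the target.} The tail integral of $\nu$ is
\[
\int_x^\infty\nu(\theta)\,d\theta=\frac s\pi\int_0^\infty\frac{ve^{-sv}}{\Omega+v}\cos\{(\Omega+v)x\}\,dv .
\]
Averaging over $x=\sqrt\rho N$ gives
\[
\int\Phi(\theta/\sqrt\rho)\nu(\theta)\,d\theta=\frac s\pi\int_0^\infty\frac{ve^{-sv}}{\Omega+v}e^{-\rho(\Omega+v)^2/2}\,dv\ge\frac{e^{-5/2}}{4\pi}\,b .
\]
For the inequality, restrict to $v\le1/s$, where $v\le\Omega$ and $\rho\Omega v\le1$. The error in (\ref{eq:T}) integrates against $|\nu|$ to at most $Cs\log n/\sqrt{\bar n}=o(D^{-1/2})$. Since $d/D\ge1/3$, the two prior means of $\bar T$ differ by some $\Delta\ge c\tau b$.

Under either prior, $\mathrm{Var}\,\bar T\le1/(8D)$. If $C_\tau$ is large, then $\bar T$ is within $\Delta/8$ of its mean with probability at least $1-\tau$. When this happens and all $q_j\in[1/4,1/2]$, an estimate within $\Delta/4$ of $M_m(\Gamma)$ identifies the prior. Hence the worst-case probability of an error of at least $\Delta/4$ is no less than $\{1-\sqrt2\tau-2\tau-o(1)\}/2\ge1/2-2\tau$. \qed

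\subsection{Proof of Theorem \ref{thm:local}}
We use the second moment method for a mixture of alternatives (Ingster and Suslina, 2003). Take $H=I$ and write $f(X)=\E(Y|X)$. Put $a=(1/k-1/m)^{1/2}$ and $h=a\Sigma^{1/2}Z$, where $Z\sim\mathrm{Normal}(0,I_p)$. The event $\mathcal A=\{|Z|^2\le p\log n\}$ has probability $1-o(1)$, and on it $|X^\T h|\le C\eta$. On $\mathcal A$, let $Q_h$ have the input distribution of $P$ and regression function $f(x)+x^\T h$. Then
\[
\frac{dQ_h}{dP}=1+\frac{YX^\T h}{1+Yf(X)}=1+O(\eta).
\]
The population coefficient under $Q_h$ is $\beta^*+h$. Its residual and its matrix $\Sigma$ are within $C\eta$ of those under $P$. Hence $Q_h\in\mathcal N(P)$, and Theorem \ref{thm:rep}(i) gives
\[
M_m(\Gamma;Q_h)=P\Phi\{-\sqrt m(\mu+aU^\T Z)\}+o(1).
\]
Because $1+ma^2=m/k$, the leading term has mean $P\Phi(-\sqrt k\mu)=M_k(\Gamma;P)+o(1)$. By Lemma \ref{lem:bl}, its standard deviation is at most $D^{-1/2}/2$.

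Let $\bar Q$ be the mixture of the product laws $Q_h^n$ over $Z$ given $\mathcal A$. Define $\Lambda=\Sigma^{1/2}P[XX^\T/\{1-f(X)^2\}]\Sigma^{1/2}$, which has norm at most $K^3$. For an independent copy $(Z',h')$, we have $P\{(dQ_h/dP)(dQ_{h'}/dP)\}=1+a^2Z^\T\Lambda Z'$. Therefore
\[
\E_P(d\bar Q/dP^n)^2\le\frac{\E\exp(na^2Z^\T\Lambda Z')}{\Pr(\mathcal A)^2}=\frac{\det(I-n^2a^4\Lambda^2)^{-1/2}}{\Pr(\mathcal A)^2}\le2,
\]
since $n^2a^4\|\Lambda\|^2\le1/(4p)$. Thus $\bar Q$ and $P^n$ are within total variation $1/2$, and
\[
\E_P|\wt M-M_m(\Gamma;P)|+\E_{\bar Q}|\wt M-M_k(\Gamma;P)|\ge\tfrac12|M_k(\Gamma;P)-M_m(\Gamma;P)|.
\]
Replacing $M_k(\Gamma;P)$ by $M_m(\Gamma;Q_h)$ on the left costs at most $D^{-1/2}/2+o(1)$. The result follows. \qed

\subsection{Proof of Theorem \ref{thm:ell}}\label{app:ell}
Fix an integer $J$. Let $\mathcal F_J$ be the set of polynomials $\varphi(u)=\sum_{j=0}^J\langle F_j,u^{\otimes j}\rangle$ whose coefficients are symmetric tensors with $\|F_j\|_F\le1$. On the ball of radius four, these polynomials are bounded and Lipschitz with constants that depend only on $J$.

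{\em Step 1: $M$ is close to $\mathcal F_J$ on the sphere.} Suppose first that $H=I$. Multiply $X/|X|$ by an independent chi variable with $p$ degrees of freedom to obtain $G\sim\mathrm{Normal}(0,I_p)$. For $|u|=1$, we have $1-2M(u)=\E\{Y\,\mathrm{sign}(G^\T u)\}$.

Expand $\mathrm{sign}=\sum_{j\ge1}s_jh_j$ in orthonormal Hermite polynomials, so that $\sum_js_j^2=1$. We have $h_j(G^\T u)=\langle\mathbf H_j(G),u^{\otimes j}\rangle$, where the normalized Hermite tensor satisfies $\E\langle\mathbf H_j(G),F\rangle^2=\|F\|_F^2$ for symmetric $F$. By the Cauchy--Schwarz inequality, $\|\E Y\mathbf H_j(G)\|_F\le1$. Truncating the expansion gives $\varphi\in\mathcal F_J$ with
\[
\sup_{|u|=1}|M(u)-\varphi(u)|\le\omega_J\triangleq\Big(\sum_{j>J}s_j^2\Big)^{1/2}.
\]
Also, $|M(u)-M(u')|$ is at most $1/\pi$ times the angle between $u$ and $u'$. Hence the same approximation holds, with error $\omega_J+o(1)$, when $\|H-I\|=o(1)$.

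{\em Step 2: $\mathcal F_J$ is insensitive to diffuse noise.} Let $\zeta\sim\mathrm{Normal}(0,\Xi)$. By Wick's formula, $\E\zeta^{\otimes2l}$ is a sum of $(2l-1)!!$ tensors, each of Frobenius norm $\|\Xi\|_F^l$. Thus every tensor $F$ of order $l$ satisfies
\[
\E\langle F,\zeta^{\otimes l}\rangle^2=\langle F\otimes F,\E\zeta^{\otimes 2l}\rangle\le(2l-1)!!\,\|F\|_F^2\,\|\Xi\|_F^l .
\]
Sum this over the slices of $F_j$. The contraction of $F_j$ with $\zeta^{\otimes l}$ then has expected squared norm at most $(2l-1)!!\|\Xi\|_F^l$. By the binomial expansion, for each $\varphi\in\mathcal F_J$ and $\|\Xi\|_F\le1$,
\begin{equation}\label{eq:noise}
\E\sup_{|v|\le2,\ 0\le\lambda\le2}|\varphi\{\lambda(v+\zeta)\}-\varphi(\lambda v)|\le C_J\|\Xi\|_F^{1/2}.
\end{equation}

{\em Step 3: sufficiency.} Let $m=o(n\sqrt p)$, and split the sample into halves. Multiply all inputs by $\wh H^{-1/2}$, where $\wh H$ is the second moment matrix of the first half. This changes neither $M_m(\Gamma)$ nor membership in $\mathcal E(K)$. In the new coordinates $\|H-I\|=o_P(1)$. Choose $\wh\varphi\in\mathcal F_J$ to minimize, to within $1/n$, the uniform distance on the sphere from the empirical error of the first half. By Step 1 and (\ref{eq:vc}),
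\[
\sup_{|u|=1}|M(u)-\wh\varphi(u)|\le\omega_J+o_P(1).
\]

Condition on a first half for which both $o_P(1)$ terms are $o(1)$. Then $cI\preceq\Sigma\preceq CI$. Put $\sigma^2=|\beta^*|^2+\tr\Sigma/m\ge cp/m$ and $v=\beta^*/\sigma$. Let $n'=\lfloor n/2\rfloor$ be the size of the second half. For $k\in\{n',m\}$, Lemma \ref{lem:couple} gives
\[
\wh\beta_k/\sigma=v+r_k+\zeta_k,\qquad\zeta_k\sim\mathrm{Normal}(0,\Xi_k),\qquad\Xi_k=\Sigma/(k\sigma^2).
\]
Here $\|\Xi_k\|_F\le Cm/(k\sqrt p)\to0$, $\tr\Xi_k\le m/k$, and $|r_k|=O_P\{\eta\sqrt{m/(kp)}\}$. Hence $|r_k|$, $|r_k||\zeta_k|$, $v^\T\zeta_k$, and $|\zeta_k|^2-\tr\Xi_k$ are all $o_P(1)$, so
\begin{equation}\label{eq:norm}
|\wh\beta_k|^2/\sigma^2=|v|^2+\tr\Xi_k+o_P(1).
\end{equation}
By (\ref{eq:noise}), $\wh\varphi(\lambda\wh\beta_k/\sigma)=\wh\varphi(v)+o_P(1)$ for any random $\lambda=1+o_P(1)$.

First take $k=m$, with an independent training sample. The right side of (\ref{eq:norm}) is $1+o_P(1)$, so $\wh\varphi(\wh\beta_m/|\wh\beta_m|)=\wh\varphi(v)+o_P(1)$. Since $M$ is bounded, $|M_m(\Gamma)-\wh\varphi(v)|\le\omega_J+o(1)$.

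Next take $k=n'$, and define from the second half
\[
\wh\sigma^2=\big(|\wh\beta_{n'}|^2-\tr\wh\Sigma_{n'}/n'\big)_++\tr\wh\Sigma_{n'}/m .
\]
The relative error of $\tr\wh\Sigma_{n'}$ is $O_P(\eta)$, and $\eta\tr\Xi_{n'}\le C\eta\sqrt p\to0$ by (\ref{eq:eta}). Thus (\ref{eq:norm}) gives $\wh\sigma/\sigma=1+o_P(1)$, and $\wh\varphi(\wh\beta_{n'}/\wh\sigma)=\wh\varphi(v)+o_P(1)$. After truncation to $[0,1]$, this estimator has risk at most $\omega_J+o(1)$, uniformly over $\mathcal E(K)$. Let $J\to\infty$.

{\em Step 4: necessity.} Let $X$ be uniform on the sphere of radius $\sqrt p$, with first coordinate $X^{(1)}$, and let
\[
\E(Y|X)=\tfrac14\{\sin2X^{(1)}-\lambda_p\sin X^{(1)}\}+\sqrt{p/m}\,X^{(1)} .
\]
Here $\lambda_p$ makes the term in braces orthogonal to $X^{(1)}$. Since $X^{(1)}$ has unit variance and tends in law to $N$, and $\E N\sin uN=ue^{-u^2/2}$, we have $\lambda_p\to2e^{-3/2}<1/2$. The last term is at most $p/\sqrt n\to0$ in absolute value. Hence $\beta^*=\sqrt{p/m}\,\mathbf e_1$, $\|\Sigma-I\|\to0$, and $D\to\infty$. The hypotheses of Theorem \ref{thm:local} hold with $K=2$, and the corresponding set $\mathcal N(P)$ lies in $\mathcal E(4)$.

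If $k\ge n/3$ and $k/m\to a^2$ with $a>0$, Theorem \ref{thm:rep}(i) gives
\[
M_k(\Gamma)\to\tfrac12-\tfrac14\E\{(\sin2N-2e^{-3/2}\sin N)\,\Phi(aN)\}.
\]
With $z=1/(1+a^2)<1$, the derivative of the expectation in $a$ is
\[
2(2\pi)^{-1/2}z^{3/2}\,(e^{-2z}-e^{-3/2-z/2})>0 .
\]
The limit is therefore strictly decreasing in $a$. Suppose that $m\ge c_1n\sqrt p$ along a subsequence, for some $c_1\in(0,1)$. Then $k=\lceil m/(1+c_0c_1)\rceil$ meets the conditions of Theorem \ref{thm:local}, and $M_k(\Gamma)-M_m(\Gamma)$ has a positive limit. The minimax risk is thus bounded away from zero along the subsequence. \qed

\medskip
With $m=n$, the same example shows that $M_{\lfloor n/2\rfloor}(\Gamma)-M_n(\Gamma)$ need not tend to zero as $D\to\infty$.

\subsection{Proof of Theorem \ref{thm:value}}
The upper bounds were proved in this generality in Sections \ref{app:lem}--\ref{app:upper}. For the lower bound, take $(X,Y)$ from the classification models in the proof of Theorem \ref{thm:lower}. Draw $A$ uniformly and independently, set $X_1=X$, and use the outcome $AY/2$. The two experiments are equivalent. Regressing $AY/2$ on $AX$ halves the coefficients and the absolute residuals. Hence (B1) and (B2) hold with $K=20$, $|w|=1$, and $D$ is unchanged. Part (i) of Theorem \ref{thm:rep}, applied to both problems, gives $V_m(\Gamma)=1/2-M_m(\Gamma)+o(D^{-1/2})$. The claim follows from Theorem \ref{thm:lower}. \qed

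\end{document}
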